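\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Sat}{\text{\sc Sat}}
\newcommand{\Bz}{\text{\sc Bz}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Measuring satisfaction in random societies with opinion leaders\\ is as hard as finding cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study opinion leader-follower models (OLF) in which every follower adopts the majority opinion of its leaders and the society decides by simple majority. The \emph{satisfaction} of an actor counts the vectors of initial opinions at which the society agrees with that actor. Molinero, Riquelme and Serna proved this measure \#P-hard on specially built societies with a specially chosen quota, and asked about simple majority.

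We show that, under simple majority, the difficulty is already present in a society drawn \emph{uniformly at random}. For every $k$ there are $c=O(k^4)$ and $\eta>0$ such that worst-case $k$-{\sc Clique} reduces to estimating the normalized satisfaction of a leader in a random society of $n$ actors, with error $n^{-c}$ and with success probability only $n^{-\eta}$. The reduction is randomized and polynomial, with a degree independent of $k$. Hence, unless $k$-{\sc Clique} has randomized polynomial algorithms of degree independent of $k$, every polynomial time algorithm for satisfaction is wrong with probability $1-n^{-\Omega(1)}$, for infinitely many odd $n$. The same holds for followers of even in-degree.

In the other direction, if $k$-cliques can be counted in polynomial time of degree independent of $k$, then one fixed degree suffices to estimate the normalized satisfaction of a leader, in almost all societies, to any inverse polynomial error.

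\smallskip\noindent
\textbf{Keywords} Opinion leader-follower model. Satisfaction measure. Banzhaf value. Random society. Average-case complexity. Parameterized complexity.
\end{abstract}

\section{Introduction}

According to the two-step flow theory of communication~\cite{KL55}, many people form their views by listening to \emph{opinion leaders}. Van den Brink, Rusinowska and Steffen~\cite{BRS11} turned this idea into a voting model. Every actor starts with an opinion on a yes-or-no question, the \emph{followers} revise theirs in view of their leaders, and a simple majority vote is held. The \emph{satisfaction} of an actor records how often the outcome is the one the actor wanted at the start.

Molinero, Riquelme and Serna~\cite{MRS16} asked in which societies this measure can be computed. They identified it with the Rae index, which differs from the Banzhaf value by an additive term~\cite{DS79}. They proved \#P-hardness when the quota of the vote is part of the input, and gave polynomial algorithms for two highly regular families of graphs. They conjectured that the problem stays hard under simple majority. Their later papers~\cite{MRS18,MRS19} continue this worst-case study.

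Both the hard and the easy societies in~\cite{MRS16} are very special, so these results say nothing about a typical one. This matters in social choice, where problems that are hard in the worst case can be easy on most inputs~\cite{PR07}. A random society looks like a good candidate for that behaviour: its leaders are all much alike, and its vote count is a sum of many weakly dependent terms.

In this paper we reduce worst-case $k$-{\sc Clique} to measuring satisfaction in a society drawn uniformly from all those on $n$ actors, with majority influence and the simple majority rule (Theorem~\ref{thm:main}). The reduction works with any algorithm that comes within $n^{-c}$ of the normalized value with probability $n^{-\eta}$, where $c$ and $\eta$ depend only on $k$. Now assume that no single exponent suffices to solve $k$-{\sc Clique} for all $k$, a randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$. Then every polynomial time algorithm is wrong on almost all instances, for infinitely many $n$ (Corollary~\ref{cor:main}). This holds for leaders and for followers of even in-degree, while followers of odd in-degree have a trivial satisfaction. Under this assumption, the hardness conjectured in~\cite{MRS16} therefore holds even for typical societies. We do not claim \#P-hardness.

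Sampling estimates the measure with error $n^{-c}$ in time $O(n^{2c+2})$ in every society~\cite{BMR10}. Under our assumption, the exponent must grow with $c$ for every method, even on random societies. We also show that an assumption about cliques is needed for this conclusion. If a single exponent suffices to \emph{count} $k$-cliques, then a single exponent suffices to estimate the satisfaction of a leader in almost all societies, for all $c$ (Theorem~\ref{thm:upper}).

The closest earlier results are the worst-case to average-case reductions for the permanent over a large field~\cite{Lip91,CPS99}, and for counting cliques and other fixed subgraphs in random graphs~\cite{GR18,BBB19,DLV20,HS21}. They use exact values of a polynomial whose degree is constant, or small compared with the field. Satisfaction, as a function of the arcs, is defined through two layers of thresholds and comes with no such description. We work instead with its Fourier expansion and take finite differences along prescribed sets of arcs, in the spirit of the inclusion-exclusion steps of~\cite{BBB19,DLV20}. A group of changes has its largest effect when the changes are concentrated on few followers and meet in pairs at the leaders. Each departure from this pattern costs a factor of about $n^{-1/2}$, and we arrange that only a clique avoids all such costs. To tolerate an algorithm that is almost always wrong, we use the Cauchy--Schwarz argument for cylinder intersections of Babai, Nisan and Szegedy~\cite{BNS92}. It shows that one correct answer is enough to draw reliable information from the others.

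Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:response} estimates how satisfaction responds to changes in the arcs. Section~\ref{sec:hard} gives the reduction from {\sc Clique}, and Section~\ref{sec:upper} the algorithm based on counting cliques. We close with conclusions and open problems.

\section{Preliminary concepts}\label{sec:prelim}

Decisions are written as $\pm1$, and $\sgn(0)=0$. For a vector $x$ and a set $U$ of coordinates, $x^U=\prod_{i\in U}x_i$. The notation $\Ot$ hides powers of $\log n$, and \emph{negligible} means $n^{-\omega(1)}$. In estimates that involve $n$, hidden constants may depend on fixed parameters, such as the clique size, and $n$ is assumed to be large in terms of them.

\subsection{The opinion leader-follower model and random societies}

\begin{definition}
A \emph{society} is a digraph on $\{1,\dots,n\}$, with $n$ odd, in which no vertex has both a predecessor and a successor. Vertices with successors are \emph{leaders} and vertices with predecessors are \emph{followers}. Given initial decisions $x\in\{\pm1\}^n$, a follower votes with the strict majority of its predecessors, and keeps its initial decision if they are tied. All other actors keep their initial decisions. The \emph{collective decision} $C(x)$ is the majority of the $n$ votes. The \emph{satisfaction} of actor $i$ is
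\[
\Sat(i)=|\{x\mid C(x)=x_i\}|=2^{n-1}\bigl(1+\E[x_iC(x)]\bigr).
\]
\end{definition}

In the terms of~\cite{MRS16}, this is the OLF with fraction value $1/2$ and quota $(n+1)/2$. The Banzhaf value is $\Bz(i)=\Sat(i)-2^{n-1}$, so our results apply to it as well. A follower of odd in-degree never uses its initial decision, and its satisfaction is $2^{n-1}$. We consider the following problem.

\begin{quote}
{\sc Random Satisfaction}\\
Instance: A uniformly random society on $n$ actors and a uniformly random leader $i$.\\
Output: $\Sat(i)$.
\end{quote}

We ignore the one society without leaders. An answer has \emph{error at most $\varepsilon$} if it is within $2^{n-1}\varepsilon$ of $\Sat(i)$. Success probabilities are taken over the instance and the coins of the algorithm.

A society with $\ell$ leaders and $m=n-\ell$ followers is described by a matrix $B\in\{\pm1\}^{m\times\ell}$, where $B_{ji}=1$ means that leader $i$ points to follower $j$. We call $\ell$ \emph{balanced} if $|\ell-n/2|\le\log n$.

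\begin{lemma}\label{lem:matrix}
Up to negligible total variation distance, an instance of {\sc Random Satisfaction} is obtained by drawing a balanced $\ell$ from a suitable distribution, drawing $B$ uniformly, distinguishing the first column, and naming the actors at random.
\end{lemma}

\begin{proof}
Consider the pairs formed by a set $L$ of actors and a set of arcs from $L$ to its complement. There are $\binom n\ell2^{n^2/4-(\ell-n/2)^2}$ pairs with $|L|=\ell$, so a negligible fraction of the pairs is unbalanced. Among the balanced pairs, a fraction $2^{-\Omega(n)}$ has an isolated vertex. Every society comes from some pair, and from exactly one if it has no isolated vertex.
\end{proof}

From now on $\ell$ is balanced, $B$ is uniform, and $x\in\{\pm1\}^\ell$ lists the decisions of the leaders only. Put
\[
S=\sum_ix_i,\qquad s_j=\sgn\Bigl(S+\sum_iB_{ji}x_i\Bigr).
\]
The argument of the sign is twice the sum of the decisions of the predecessors of $j$. So, given $x$ and $B$, the votes $v_j$ of the followers are independent signs with means $s_j$. The satisfaction of the first leader is $2^{n-1}(1+\Phi(B))$, where
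\[
\Phi(B)=\E\Bigl[x_1\sgn\Bigl(S+\sum_jv_j\Bigr)\Bigm|B\Bigr].
\]

\subsection{Cliques, switches and boxes}

The problem $k$-{\sc Clique} asks whether a graph on $N$ vertices has $k$ pairwise adjacent vertices.

\begin{definition}
The \emph{clique hypothesis} states that there is no constant $a_0$ such that, for every $k$, $k$-{\sc Clique} has a bounded-error randomized algorithm with running time $O(N^{a_0})$. The algorithm and the hidden constant may depend on $k$.
\end{definition}

As {\sc Clique} is W[1]-complete~\cite{DF95}, this is $\mathrm{FPT}\ne\mathrm W[1]$ for randomized algorithms that may depend on the parameter. We make no use of the Exponential Time Hypothesis, whose refutation has recently been announced~\cite{ETH26}.

We use the Fourier expansion $\Phi(B)=\sum_H\widehat\Phi(H)B^H$, where $H$ ranges over the sets of entries of the matrix, and the norm $\|\Phi\|^2=\E\,\Phi(B)^2$; see~\cite{OD14}. The \emph{mass} of a family of sets $H$ is the sum of their squared coefficients. We write $H_j$ for the set of columns that $H$ occupies in row $j$.

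Group the columns into \emph{pairs} $\{1,2\},\{3,4\},\dots$. A \emph{switch} $p$ consists of a row and a pair. Applying it changes the signs of those two entries, which preserves the parity of the in-degree. Distinct switches have disjoint entries. Let $T_p$ be the induced operator on functions of $B$, and let $\Pi_p=(1-T_p)/2$. A set $H$ is \emph{odd on $p$} if it contains exactly one entry of $p$. For a set $P$ of switches, $\Pi_P=\prod_{p\in P}\Pi_p$ keeps the terms $B^H$ with $H$ odd on every $p\in P$ and deletes the others.

We also need the following standard inequality~\cite{BNS92}.

\begin{lemma}\label{lem:box}
Let $g$ map a finite product $\Omega_1\times\dots\times\Omega_t$ to $[0,1]$. Let $\xi^0,\xi^1$ be independent uniform points and, for $\omega\in\{0,1\}^t$, let $\xi^\omega=(\xi_1^{\omega_1},\dots,\xi_t^{\omega_t})$. Then $\E\prod_\omega g(\xi^\omega)\ge(\E g)^{2^t}$.
\end{lemma}

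\begin{proof}
Let $I_h$ be the expectation of the product over $\omega\in\{0,1\}^h\times\{0\}^{t-h}$. Conditioning on all coordinates but the $h$th and applying Cauchy--Schwarz gives $I_h\ge I_{h-1}^2$.
\end{proof}

\section{The response of the satisfaction measure to switches}\label{sec:response}

In this section we estimate $\Pi_\tau\Phi$ for a set $\tau$ of boundedly many switches. The reduction will use only the final result, Lemma~\ref{lem:response}.

Let $\nabla g(w)=(g(w+1)-g(w-1))/2$. Given $x$ and $B$, the mean of $g(w+v_j)$ is an affine function of $s_j$ with slope $\nabla g(w)$. Fix a set $J$ of $r$ rows. The conditional mean of $\sgn(S+\sum_jv_j)$ is thus a multilinear polynomial in $(s_j)_{j\in J}$, and its top coefficient is
\[
G(x)=\E\Bigl[(\nabla^r\sgn)\Bigl(S+\sum_{j\notin J}v_j\Bigr)\Bigm|x,B\Bigr].
\]
Note that $|G|\le1$ and that $G$ involves only the rows outside $J$. For $j\in J$, let $L_j$ be a linear operator that acts on functions of row $j$ and kills the constants. Then $(\prod_jL_j)\Phi=\E_x[x_1G(x)\prod_jL_js_j]$.

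To compute the norm, take an independent copy $x'$ of $x$, with its own $S'$ and $s'_j$. Put $y_i=x_ix'_i$ and $Y=\sum_iy_i$. The rows are independent, so
\begin{equation}\label{eq:norm}
\Bigl\|\Bigl(\prod_{j\in J}L_j\Bigr)\Phi\Bigr\|^2=\E_{x,x'}\Bigl[y_1M_2\prod_{j\in J}\E_B[(L_js_j)(L_js'_j)]\Bigr],\qquad M_2=\E_B[G(x)G(x')].
\end{equation}

When we look at one row we drop the index $j$ and use the independent uniform signs $z_i=B_{ji}x_i$. Then $s=\sgn(S+\sum z_i)$ and $s'=\sgn(S'+\sum y_iz_i)$. Hence $\mu=\E_Bs$ and $M=\E_BG(x)$ depend only on $S$, while $\rho=\E_B[ss']$ and $M_2$ depend only on $(S,S',Y)$. We write $\mu'=\mu(S')$. By symmetry $s=\sum_Ua_{|U|}(S)z^U$ for some numbers $a_D(S)$. If $J$ is the set of rows met by $H$, it follows that
\begin{equation}\label{eq:coef}
\widehat\Phi(H)=\E_x\Bigl[x_1M(S)\prod_{j\in J}a_{|H_j|}(S)\,x^{H_j}\Bigr].
\end{equation}

Let $\lambda=\log n$ and $\gamma=\sqrt{2/\pi}$. We call $(x,x')$ \emph{central} if $|S|,|S'|\le\lambda$ and $|Y|\le\lambda\sqrt\ell$. This event has probability $\Ot(1/n)$, and the condition on $Y$ alone fails with negligible probability. For $r\ge1$ put
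\[
h_r(w)=\frac1\pi\int_{\mathbb R}(\mathrm iu)^{r-1}e^{\mathrm iwu-u^2/2}\,du.
\]
This is twice the derivative of order $r-1$ of the standard normal density. In particular $h_r(0)\ne0$ for odd $r$. Below, $\theta$ and $\theta'$ always range over $[-\pi/2,\pi/2]$, and
\[
\chi=\cos\theta\cos\theta',\qquad\sigma=\sin\theta\sin\theta'.
\]

We begin with the rows outside $J$.

\begin{lemma}\label{lem:outer}
Fix $r\ge1$. If $|S|>\lambda$, then $\E_B|G(x)|$ is negligible. If $|S|\le\lambda$, then $\mu=\Ot(n^{-1/2})$ and $M=m^{-r/2}(h_r(\gamma S)+\Ot(n^{-1/2}))$. If $(x,x')$ is central, then $\rho=\Ot(n^{-1/2})$ and
\[
M_2=m^{-r}\bigl(h_r(\gamma S)h_r(\gamma S')+\Ot(n^{-1/2})\bigr).
\]
\end{lemma}

\begin{proof}
For $S\ge0$ we have $\mu(S)=\Pr[-S<\sum z_i\le S]$. So $\mu$ is odd and nondecreasing, and Stirling's formula gives $\sqrt m\,\mu=\gamma S+\Ot(1/n)$ for $|S|\le2\lambda$. When $B$ is random and $x$ is fixed, the $v_j$ are independent with mean $\mu$. If $|S|>\lambda$, the mean of $S+\sum_{j\notin J}v_j$ therefore has absolute value $\Omega(\lambda\sqrt n)$. As $\nabla^r\sgn$ vanishes outside $[-r,r]$, Hoeffding's inequality gives the first claim.

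Next put $A_\pm=(S\pm S')/2+\sum_{i:y_i=\pm1}z_i$. Then $ss'=\sgn(|A_+|-|A_-|)$. The two variables are independent. In the central case, by the Berry--Esseen theorem, both distribution functions are within $\Ot(n^{-1/2})$ of that of a centred normal variable of variance $\ell/2$. Hence $\rho=\Ot(n^{-1/2})$.

For even $w$ we have $\nabla\sgn(w)=\mathbf 1[w=0]=\frac1\pi\int e^{\mathrm i\theta w}d\theta$. Consequently $\nabla^r\sgn(w)=\frac1\pi\int(\mathrm i\sin\theta)^{r-1}e^{\mathrm i\theta w}d\theta$ when $w+r$ is odd. This is our case, because $n$ is odd. Using the conjugate formula for $x'$, we get
\[
M=\frac1\pi\int e^{\mathrm i\theta S}(\mathrm i\sin\theta)^{r-1}(\cos\theta+\mathrm i\mu\sin\theta)^{m-r}d\theta,\qquad
M_2=\frac1{\pi^2}\iint e^{\mathrm i(\theta S-\theta'S')}\sigma^{r-1}\psi^{m-r}d\theta\,d\theta',
\]
where
\[
\psi=(\cos\theta+\mathrm i\mu\sin\theta)(\cos\theta'-\mathrm i\mu'\sin\theta')+(\rho-\mu\mu')\sigma.
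\]
Here $\psi=\E e^{\mathrm i(\theta v-\theta'v')}$ for two signs that take each value $(v,v')$ with probability $(1+v\mu+v'\mu'+vv'\rho)/4\ge1/8$. Thus $|\psi|\le(1+\chi)/2\le e^{-\Omega(\theta^2+\theta'^2)}$. Likewise $|\cos\theta+\mathrm i\mu\sin\theta|\le e^{-\Omega(\theta^2)}$.

Up to a negligible error we may therefore assume $|\theta|,|\theta'|\le\lambda/\sqrt m$. In that range
\[
\log(\cos\theta+\mathrm i\mu\sin\theta)=\mathrm i\mu\theta-\theta^2/2+\Ot(n^{-2}),\quad(\rho-\mu\mu')\sigma=\Ot(n^{-3/2}),\quad e^{\mathrm i\theta S}=1+\Ot(n^{-1/2}),
\]
and similarly for $\theta'$. Rescaling both angles by $\sqrt m$ gives the formulas for $M$ and $M_2$.
\end{proof}

Now we consider a row that carries switches. For a switch $p$ on the pair $\{i,i'\}$, put $e_p=y_i+y_{i'}$.

\begin{lemma}\label{lem:row}
Fix $D\ge1$, and let $P$ be a set of $D$ switches in one row. If $|S|\le\lambda$, then $a_D(S)=\ell^{-D/2}(h_D(0)+\Ot(n^{-1/2}))$. If $(x,x')$ is central, then
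\[
\E_B[(\Pi_Ps)(\Pi_Ps')]=\sum_{Q\subseteq P}\kappa_{D,|Q|}\prod_{p\in P\setminus Q}e_p\prod_{p\in Q}e_p^2 .
\]
The numbers $\kappa_{D,b}$ depend on $(x,x')$ only through $(S,S',Y)$, and they satisfy
\[
\kappa_{D,b}=O(n^{-D-b}),\qquad\kappa_{D,0}=\ell^{-D}\bigl(h_D(0)^2+\Ot(n^{-1/2})\bigr).
\]
\end{lemma}

\begin{proof}
For even $w$ we have $\sgn(w)=\frac1\pi\int\sin(w\theta)\cot\theta\,d\theta$. Also $\Pi_pe^{\mathrm i\theta(z_i+z_{i'})}=\mathrm i(z_i+z_{i'})\sin\theta\cos\theta$. Let $I$ be the set of the $2D$ columns of $P$. Then
\begin{equation}\label{eq:row}
\Pi_Ps=\prod_{p\in P}(z_i+z_{i'})\cdot\frac1\pi\int(\mathrm i\sin\theta)^{D-1}(\cos\theta)^{D+1}\exp\Bigl(\mathrm i\theta\Bigl(S+\sum_{i\notin I}z_i\Bigr)\Bigr)d\theta.
\end{equation}
Averaging over the columns outside $I$ gives $a_D(S)=\frac1\pi\int e^{\mathrm i\theta S}(\mathrm i\sin\theta)^{D-1}(\cos\theta)^{\ell-D+1}d\theta$. Rescaling by $\sqrt\ell$, as in the previous proof, yields the first claim.

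Multiply~\eqref{eq:row} by the conjugate formula for $s'$ and average over $z$. Each switch contributes a factor $e_p$, and each column $i\notin I$ contributes $\cos(\theta-y_i\theta')=\chi+y_i\sigma$. With $\ell_\pm=(\ell\pm Y)/2$, we have
\[
\prod_{i\notin I}(\chi+y_i\sigma)=(\chi+\sigma)^{\ell_+-2D}(\chi-\sigma)^{\ell_--2D}\prod_{i\in I}(\chi-y_i\sigma).
\]
Moreover $e_p(\chi-y_i\sigma)(\chi-y_{i'}\sigma)=e_p(\chi^2+\sigma^2)-e_p^2\chi\sigma$, because $e_py_iy_{i'}=e_p$. This proves the expansion, with
\[
\kappa_{D,b}=\frac1{\pi^2}\iint e^{\mathrm i(\theta S-\theta'S')}\sigma^{D-1}\chi^{D+1}(\chi^2+\sigma^2)^{D-b}(-\chi\sigma)^b(\chi+\sigma)^{\ell_+-2D}(\chi-\sigma)^{\ell_--2D}d\theta\,d\theta'.
\]

Let $d$ be the distance from $(\theta,\theta')$ to the nearest of the centre and the four corners of the square of integration. We have $|\chi\pm\sigma|\le1$ and $\chi\sigma=O(d^2)$, and also
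\[
|\chi^2-\sigma^2|=|1-\sin^2\theta-\sin^2\theta'|\le1-\Omega(d^2).
\]
Since $\ell_\pm-2D\ge\ell/3$, the integrand is $O(d^{2(D-1+b)})e^{-\Omega(nd^2)}$. Hence $\kappa_{D,b}=O(n^{-D-b})$.

Let $b=0$. Near the corners the spare factor $\chi^2$ is $O(d^4)$, so they contribute $O(n^{-D-2})$. Near the centre we may assume $|\theta|,|\theta'|\le\lambda/\sqrt\ell$. There the last two factors of the integrand multiply to
\[
e^{-\ell(\theta^2+\theta'^2)/2+Y\theta\theta'}(1+\Ot(1/n)),
\]
and $Y\theta\theta'=\Ot(n^{-1/2})$. Rescaling gives the formula for $\kappa_{D,0}$.
\end{proof}

The leading constant in our estimate will be a lattice sum, and we must make sure that it does not vanish. We call $r$ \emph{admissible} if $r-1$ is the even integer nearest to $\pi^3j_0^2/2$, for some integer $j_0\ge1$. For every $r_0\ge1$ there is an admissible $r>r_0$ with $r=O(r_0)$.

\begin{lemma}\label{lem:theta}
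If $r$ is admissible, then $\Theta=\sum_{S\in\ell+2\mathbb Z}h_r(\gamma S)$ is nonzero for both parities of $\ell$.
\end{lemma}

\begin{proof}
By Poisson summation, $\Theta=\gamma^{-1}\sum_{j\in\mathbb Z}(-1)^{j\ell}(\mathrm i\pi j/\gamma)^{r-1}e^{-\pi^3j^2/4}$. As $r-1$ is even and positive, this is a nonzero multiple of $\sum_{j\ge1}(-1)^{j\ell}e^{g(j)}$, where $g(j)=(r-1)\ln j-\pi^3j^2/4$. We have $|g'(j_0)|\le1$ and $g''<-15$, so $g(j)\le g(j_0)-6|j-j_0|$ for all integers $j\ge1$. The term $j_0$ outweighs all the others together.
\end{proof}

\begin{definition}
A \emph{configuration} is a set $\tau$ of switches with exactly one switch on the pair $\{1,2\}$, called the \emph{anchor}, and at most two on any other pair. A switch other than the anchor is \emph{unmatched} if it is alone on its pair. A configuration is \emph{closed} if it has no unmatched switch.

A \emph{principal set} of a closed configuration is formed as follows. Take the entry of the anchor in column $1$. For every other pair in use, choose one of its two columns and take the entries of both switches in that column.
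\end{definition}

A closed configuration of $t$ switches has $2^{(t-1)/2}$ principal sets.

\begin{example}
Take the anchor in row $1$, and switches on $\{3,4\}$ in rows $2$ and $3$. The monomials of the two principal sets add up to $B_{11}(B_{23}B_{33}+B_{24}B_{34})$. The bracket records how far followers $2$ and $3$ agree in whether they listen to leaders $3$ and $4$.
\end{example}

\begin{lemma}\label{lem:response}
Fix $t$. Let $\tau$ be a configuration of $t$ switches that meets $r$ rows and has $u$ unmatched switches.
\begin{enumerate}
\item[(a)] $\|\Pi_\tau\Phi\|^2=\Ot(n^{-(t+r+1)-u/2})$.
\item[(b)] Suppose that $\tau$ is closed, that $r$ is admissible, and that each row $j$ met by $\tau$ carries an odd number $D_j$ of switches. Then all principal sets have the same coefficient $\beta$, which depends only on $n$, $\ell$ and the multiset of the $D_j$. Its absolute value is within constant factors of $n^{-(t+r+1)/2}$. The other sets occurring in $\Pi_\tau\Phi$ have mass $\Ot(\beta^2n^{-1/2})$.
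\end{enumerate}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:norm}, where $L_j$ is the product of the $\Pi_p$ over the switches of $\tau$ in row $j$. All factors have absolute value at most $1$. By Lemma~\ref{lem:outer}, the non-central $(x,x')$ make a negligible contribution.

For central $(x,x')$, expand the product by Lemma~\ref{lem:row}. We obtain boundedly many terms. Each is a monomial $y^T$ of bounded degree times a function of $(S,S',Y)$ of size $O(n^{-t-r-b})$, where $b$ is the number of switches whose factor $e_p$ is squared.

Given $(S,S',Y)$, the vector $y$ is uniform among the sign vectors with sum $Y$. So the conditional mean of $y^T$ is the elementary symmetric polynomial of degree $|T|$ in $y$, divided by $\binom\ell{|T|}$. Every power sum of $y$ equals $Y$ or $\ell$, and Newton's identities show that this mean is $\Ot(n^{-|T|/2})$. As the central event has probability $\Ot(1/n)$, the term contributes
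\begin{equation}\label{eq:term}
\Ot\bigl(n^{-(t+r+1)-b-|T|/2}\bigr).
\end{equation}
An unmatched switch is either counted in $b$ or puts one of its columns in $T$. Thus $b+|T|\ge u$, which proves (a).

For (b), put
\[
\Lambda=\ell^{-t/2}m^{-r/2}\prod_jh_{D_j}(0)\cdot\E\bigl[\mathbf 1[|S|\le\lambda]\,h_r(\gamma S)\bigr].
\]
By Stirling's formula the expectation is $\gamma\ell^{-1/2}(\Theta+o(1))$. By Lemma~\ref{lem:theta}, and since the $D_j$ are odd, $|\Lambda|$ is within constant factors of $n^{-(t+r+1)/2}$.

By~\eqref{eq:term}, the terms with $b>0$ or $T\neq\emptyset$ contribute $\Ot(\Lambda^2n^{-1/2})$. What remains is the constant term of $y_1\prod_{p\in\tau}e_p$, which is $2^{(t-1)/2}$. Insert the formulas for $M_2$ and $\kappa_{D_j,0}$, drop the condition on $Y$, and use the independence of $S$ and $S'$. This gives
\[
\|\Pi_\tau\Phi\|^2=2^{(t-1)/2}\Lambda^2\bigl(1+\Ot(n^{-1/2})\bigr).
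\]
For a principal set $H$, all factors $x_i$ in~\eqref{eq:coef} cancel. Hence
\[
\widehat\Phi(H)=\beta:=\E\Bigl[M(S)\prod_ja_{D_j}(S)\Bigr]=\Lambda\bigl(1+\Ot(n^{-1/2})\bigr),
\]
by Lemmas~\ref{lem:outer} and~\ref{lem:row}. Subtracting the mass of the $2^{(t-1)/2}$ principal sets completes the proof.
\end{proof}

\section{The hardness of computing the satisfaction measure in random societies}\label{sec:hard}

In this section we reduce $k$-{\sc Clique} to {\sc Random Satisfaction}. We fix $k\ge2$ and work with an auxiliary problem.

\begin{quote}
{\sc List Clique}\\
Instance: A graph on $N\le n^{1/20}$ vertices and nonempty lists $V_1,\dots,V_k$ of vertices.\\
Output: Whether there is a $k$-clique whose $i$th vertex lies in $V_i$ for all $i$.
\end{quote}

We call an instance \emph{positive} or \emph{negative} according to the answer. Choose an admissible $r>2k^2$ with $r=O(k^2)$, and set
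\[
t=(r-1)(r-2)+1,\qquad c=\frac{t+r+2}2,\qquad K=\lfloor n^{1/(8t)}\rfloor,\qquad\beta_0=n^{-(t+r+1)/2},\qquad\zeta=\beta_0n^{-1/4}.
\]
Note that $c=O(k^4)$ and $n^{-c}=\zeta n^{-1/4}$.

Take $r-1$ \emph{variables} and divide them into $k$ classes, each of size at least $2k$. The possible \emph{labels} of a variable in class $i$ are the vertices of $V_i$. Any two variables form a \emph{link}. A labeling of the two ends of a link is \emph{allowed} if the labels are equal, when the ends are in the same class, and adjacent, when they are not.

Reserve one row of the matrix for each variable and each of its labels, and $K$ further \emph{anchor rows}. Reserve $K$ pairs of columns, other than $\{1,2\}$, for each link and each of its allowed labelings. This takes $O(N^2K)=o(n)$ rows and columns. We define $t$ disjoint sets of switches $\cP_1,\dots,\cP_t$.
\begin{itemize}
\item One set consists of the $K$ switches on $\{1,2\}$ in the anchor rows.
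\item There is one set for each link and each end $\alpha$ of it. For every allowed labeling of the link and each of its $K$ pairs, this set contains the switch on that pair in the row reserved for $\alpha$ and its label.
\end{itemize}
A \emph{transversal} consists of one switch from each $\cP_h$. Every transversal is a configuration.

A \emph{random cube} is obtained by drawing $B$ and subsets $Z_h\subseteq\cP_h$ uniformly and independently. For $\omega\in\{0,1\}^t$, its \emph{corner} $B^\omega$ results from $B$ by applying the switches of all $Z_h$ with $\omega_h=1$. Every corner is a uniform matrix. Define
\begin{equation}\label{eq:delta}
\Delta=\sum_\omega(-1)^{|\omega|}\Phi(B^\omega)=2^t\sum_H\widehat\Phi(H)B^H,
\end{equation}
where the last sum is over the sets $H$ that, for every $h$, are odd on an odd number of switches of $Z_h$. Each such $H$ is odd on all switches of some transversal.

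A transversal may give several labels to a variable, much as in the list assignments of~\cite{GRS24}. The repetition of the variables makes this too expensive.

\begin{lemma}\label{lem:no}
For a negative instance, $\Pr[|\Delta|>\zeta/2]=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\tau$ be a transversal. Say that it meets $r+d_1$ rows, and that for $d_2$ links its two switches lie on different pairs. Call those links \emph{broken}, and put $d=d_1+d_2$. There are $2d_2$ unmatched switches, so $\|\Pi_\tau\Phi\|^2=\Ot(\beta_0^2n^{-d})$ by Lemma~\ref{lem:response}(a).

Call a variable \emph{clean} if all its switches lie in one row and none of its links is broken. At most $d_1+2d_2\le2d$ variables are not clean, and together they use at most $2d$ rows. Any two clean variables carry an allowed labeling. As the instance is negative, some class has no clean variable. Therefore $d\ge k$.

We count the transversals with a given $d$. The clean variables of a class share their label, which gives at most $N^k$ choices. There are $O(N^{2d})$ ways to assign rows to the switches of the other variables. The labeling of an unbroken link is then determined. Each of the $2d_2$ switches of the broken links needs one more label. Finally, there are at most $K^t$ choices of pairs and of the anchor row. The total is
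\[
O(K^tN^{k+4d})=O(K^tN^{5d})=O(n^{1/8+d/4}).
\]
Apply Parseval's identity to~\eqref{eq:delta}, for fixed $Z_1,\dots,Z_t$. Since $d\ge2$, we get $\E\Delta^2\le4^t\sum_\tau\|\Pi_\tau\Phi\|^2=O(\beta_0^2/n)$. Markov's inequality gives the claim.
\end{proof}

For a positive instance, fix a clique that witnesses it. The clique gives a label to every variable and an allowed labeling to every link. Let $\cP_h^*\subseteq\cP_h$ consist of the $K$ switches that belong to that labeling. For the anchor set, let $\cP_h^*=\cP_h$. Define $\Delta^*$ as in~\eqref{eq:delta}, with the sets $\cP_h^*$ in place of the $\cP_h$.

\begin{lemma}\label{lem:yes}
For a positive instance, $\Pr[|\Delta^*|\le2^{t+1}\zeta]=O(K^{-1/2})$.
\end{lemma}

\begin{proof}
Each of the $K^t$ transversals of the sets $\cP_h^*$ meets exactly $r$ rows. One row carries one switch and each of the others carries $r-2$, an odd number. So Lemma~\ref{lem:response}(b) applies to all closed transversals, with the same $\beta$, and $|\beta|$ is within constant factors of $\beta_0$.

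A principal set of a closed transversal occurs in~\eqref{eq:delta} exactly when the transversal lies in $\bigcup_hZ_h$. The principal sets therefore contribute $2^t\beta\,W_0\prod_eW_e$, where $e$ ranges over the links. Here $W_0$ is the sum of $B_{j1}$ over the anchor rows $j$ whose switch was drawn. If $j,j'$ are the rows of the two ends of $e$, then $W_e$ is the sum of $B_{ji}B_{j'i}+B_{ji'}B_{j'i'}$ over the pairs $\{i,i'\}$ of $e$ on which both switches were drawn.

Each of these factors is a sum of $K$ independent copies of a fixed nonconstant integer variable, so it vanishes with probability $O(K^{-1/2})$. If none vanishes, the principal sets contribute at least $2^t|\beta|$ in absolute value.

By Parseval's identity and both parts of Lemma~\ref{lem:response}, the rest of $\Delta^*$ has second moment $\Ot(K^t\beta^2n^{-1/2})=\Ot(\beta^2n^{-3/8})$. It exceeds $|\beta|$ in absolute value with probability $\Ot(n^{-3/8})$. Outside these events, $|\Delta^*|\ge|\beta|>2^{t+1}\zeta$.
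\end{proof}

Now let $\cA$ be any randomized algorithm that receives a matrix and returns a number. A \emph{reference} is a pair $(B,w)$, where $B$ is uniform and $w$ is an answer of $\cA$ on $B$. It is \emph{accurate} if $|w-\Phi(B)|\le n^{-c}$.

Given a reference and an instance of {\sc List Clique}, we run the following \emph{test}. Draw $Z_1,\dots,Z_t$, and run $\cA$ with fresh coins on every corner other than $B=B^0$. The test \emph{passes} if
\[
\Bigl|w+\sum_{\omega\ne0}(-1)^{|\omega|}\cA(B^\omega)\Bigr|\le\zeta.
\]
Let $q(B,w)$ be the probability that it passes, and put $q_0=K^{-1/2^{t+2}}$. A reference is \emph{misleading} for the instance if it is accurate and one of the following holds: the instance is negative and $q(B,w)<2q_0$, or the instance is positive and $q(B,w)>q_0/2$. The next lemma assumes nothing about the wrong answers of $\cA$.

\begin{lemma}\label{lem:test}
For every instance, a random reference is misleading with probability $O(q_0^{1/2^t})$.
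\end{lemma}

\begin{proof}
\textbf{Case 1:} the instance is negative.

The switches of $\bigcup_h\cP_h$ generate a group that acts freely on the matrices. Fix a representative of each orbit. We can then write $B=(X,\xi_1,\dots,\xi_t)$, where $X$ is the representative and the sets $\xi_h\subseteq\cP_h$ contain the switches that lead from $X$ to $B$. Put $\xi^0_h=\xi_h$ and $\xi^1_h=\xi_h\triangle Z_h$. Given $X$, these sets are independent and uniform, and $B^\omega=(X,\xi^\omega)$.

Let $g(B)$ be the probability that $(B,\cA(B))$ is misleading, and let $\varepsilon=\E g$. Apply Lemma~\ref{lem:box} for each $X$, and then Jensen's inequality. With probability at least $\varepsilon^{2^t}$, all $2^t$ corners, together with their answers, are misleading references. In that event all the answers are accurate. Since $2^tn^{-c}\le\zeta/2$, the test then passes unless $|\Delta|>\zeta/2$.

On the other hand, the probability that $(B,w)$ is misleading and the test passes is at most $2q_0$. By Lemma~\ref{lem:no}, $\varepsilon^{2^t}\le2q_0+O(n^{-1/2})=O(q_0)$.

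\smallskip\noindent
\textbf{Case 2:} the instance is positive.

Let $\varepsilon$ now be the probability that the reference is accurate and the test passes. Write $B=(X,\xi)$ as above, but using only the switches of the sets $\cP_h^*$. Condition on the following data: the matrix $X$, the sets $Z_h\setminus\cP_h^*$, the sets $\xi_h\triangle(Z_h\cap\cP_h^*)$, and the coins used at the corners $\omega\ne0$.

Under this conditioning $\xi$ is still uniform, and a corner with $\omega_h=1$ does not depend on $\xi_h$. Hence
\[
F(\xi)=\sum_{\omega\neq0}(-1)^{|\omega|}\cA(B^\omega)
\]
is a sum of functions each of which ignores some coordinate of $\xi$. Let $\Gamma$ be the set of $\xi$ with $|\Phi(X,\xi)+F(\xi)|\le2\zeta$. Its density, averaged over the data, is at least $\varepsilon$.

Draw two new independent uniform points $\xi^0,\xi^1$. By Lemma~\ref{lem:box} and Jensen's inequality, all the points $\xi^\omega$ lie in $\Gamma$ with probability at least $\varepsilon^{2^t}$. The alternating sum of $F$ over these points is zero. So in that event
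\[
\Bigl|\sum_\omega(-1)^{|\omega|}\Phi(X,\xi^\omega)\Bigr|\le2^{t+1}\zeta.
\]
Without the conditioning, this sum is distributed as $\Delta^*$. Lemma~\ref{lem:yes} gives $\varepsilon^{2^t}=O(K^{-1/2})$, that is, $\varepsilon=O(q_0^2)$. A reference is therefore misleading with probability at most $2\varepsilon/q_0=O(q_0)$.
\end{proof}

We can now state the main result. It needs no complexity assumption.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there are $c=O(k^4)$, $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$ be odd. Suppose that a randomized algorithm with running time at most $T(n)$, where $T(n)\ge n^2$, solves {\sc Random Satisfaction} on $n$ actors with error at most $n^{-c}$ with probability at least $n^{-\eta}$. Then, in every graph that has at most $n^{1/20}$ vertices and contains a $k$-clique, one can find such a clique with probability at least $2/3$ in time $\Ot(n^2T(n))$.
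\end{theorem}

\begin{proof}
Take $c$ as above and $\eta=1/(t\,4^{t+3})$, so that $q_0^{1/2^t}=O(n^{-2\eta})$. Let $\cA$ name the actors of a matrix at random, run the given algorithm for the first column, and convert the answer to an estimate of $\Phi$. By Lemma~\ref{lem:matrix}, for some balanced $\ell$ a reference is accurate with probability at least $n^{-\eta}/2$. For every balanced $\ell$ we draw $n$ references, and with each of them we carry out the following search.

To decide an instance of {\sc List Clique}, run the test $n$ times. Declare the instance negative if at least $q_0n$ runs pass, and positive otherwise. If the reference is accurate and not misleading, the Chernoff bound shows that this answer is wrong with probability $e^{-\Omega(q_0n)}$, which is negligible.

Start with all $k$ lists equal to the vertex set. While some list has more than one vertex, split the first such list into two halves. Keep the first half if the resulting instance is declared positive, and the second half otherwise. After $O(\log n)$ steps every list is a singleton. Output these vertices if they form a $k$-clique.

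If all decisions are correct, the search finds a clique, and the $O(\log n)$ instances that it examines depend only on the input graph. Take the good value of $\ell$. By Lemma~\ref{lem:test}, a reference is accurate and is misleading for none of these instances with probability at least
\[
n^{-\eta}/2-O(n^{-2\eta}\log n)\ge n^{-\eta}/4.
\]
So, except with negligible probability, one of the $n$ references has this property and its search succeeds. Other references do no harm, since every output is checked. In total we make $O(n^2\log^2n)$ calls to $\cA$, each prepared in time $\Ot(n^2)$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume the clique hypothesis. For every $a\ge2$ there are $c$ and $\eta>0$ such that every randomized algorithm with running time $O(n^a)$ solves {\sc Random Satisfaction} with error at most $n^{-c}$ with probability less than $n^{-\eta}$, for infinitely many odd $n$. In particular, this bounds the probability of computing the satisfaction or the Banzhaf value exactly. If $k$-{\sc Clique} requires randomized time $N^{\Omega(k)}$, one can take $c=O(a^4)$.
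\end{corollary}

\begin{proof}
Choose $k\ge2$ such that $k$-{\sc Clique} has no randomized algorithm with running time $O(N^{20a+41})$, and take $c,\eta$ from Theorem~\ref{thm:main}. If the success probability were at least $n^{-\eta}$ for all large odd $n$, the theorem, applied with the least odd $n\ge N^{20}$, would give such an algorithm. Under the stronger assumption we can take $k=O(a)$.
\end{proof}

The followers whose satisfaction is not trivial are just as hard.

\begin{corollary}\label{cor:followers}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} also hold when the instance is a uniformly random society with a uniformly random follower, conditioned on that follower having even in-degree.
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:matrix}, let the follower be row $m$, conditioned on having an even number of entries $1$. The last entry of this row is determined by the others, and we take Fourier expansions in all the remaining entries of $B$. The follower's initial decision matters only when $s_m=0$, so $\Phi$ is replaced by
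\[
\E\Bigl[\mathbf 1[s_m=0]\,(\nabla\sgn)\Bigl(S+\sum_{j<m}v_j\Bigr)\Bigm|B\Bigr].
\]
Omit the anchor set, put no switch in row $m$, and count row $m$ in $J$ in place of the anchor row. Keep the values of all parameters. Then $G$ has the same form as before. In~\eqref{eq:coef} for a principal set, and in~\eqref{eq:norm}, the factor $x_1$ or $y_1$ and the factor of the anchor row are together replaced by the respective conditional probabilities
\[
\Pr[s_m=0]=2\gamma\ell^{-1/2}(1+\Ot(1/n)),\qquad\Pr[s_m=s'_m=0]=4\gamma^2\ell^{-1}(1+\Ot(1/n)).
\]
These formulas hold for $|S|\le\lambda$ and for central $(x,x')$. Indeed, $s_m=0$ forces an even in-degree, so the conditioning doubles both probabilities. The second event is $A_+=A_-=0$, in the notation of the proof of Lemma~\ref{lem:outer}, and Stirling's formula applies.

The first probability depends only on $S$ and the second only on $(S,S',Y)$. They have the form of $a_1(S)$ and $\kappa_{1,0}$, with $2\gamma$ in place of $h_1(0)$. So the proof of Lemma~\ref{lem:response} gives the same estimates. The proofs of this section then apply with cubes of dimension $t-1$ and without the factor $W_0$.
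\end{proof}

\section{Estimating the satisfaction measure by counting cliques}\label{sec:upper}

In this section we show that the estimation bound in Corollary~\ref{cor:main} cannot hold unless counting cliques is hard. The reason is that, to any inverse polynomial error, $\Phi$ is typically determined by counts of small patterns.

\begin{lemma}\label{lem:tail}
Fix an integer $c\ge1$, and put $R=4c+3$ and $D=4c+6$. The sets $H$ that meet at least $R$ rows, or that satisfy $D\le|H_j|\le\ell-D$ for some $j$, have mass $O(n^{-2c-1})$.
\end{lemma}

\begin{proof}
Fix a set $J$ of $R$ rows, and let $L_j$ subtract the mean over row $j$. By~\eqref{eq:norm} and Lemma~\ref{lem:outer}, the sets that meet every row of $J$ have mass
\[
\E[y_1M_2(\rho-\mu\mu')^R]=\Ot(n^{-3R/2}).
\]
Summing over $J$ gives $\Ot(n^{-R/2})=O(n^{-2c-1})$.

Next take $J=\{j\}$, and let $L_j$ keep the monomials whose degree in row $j$ lies between $D$ and $\ell-D$. By~\eqref{eq:norm}, these sets have mass at most $\E|g_{S,S'}(y)|$, where
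\[
g_{w,w'}(y)=\sum_{D\le|U|\le\ell-D}a_{|U|}(w)\,a_{|U|}(w')\,y^U.
\]
Parseval's identity gives $\sum_Ua_{|U|}(w)^2\le1$, and in particular $a_d(w)^2\le\binom\ell d^{-1}$. So $\E_y\,g_{w,w'}(y)^2\le\binom\ell D^{-1}$ for each of the $(\ell+1)^2$ possible values $(w,w')$ of $(S,S')$. Since $g_{S,S'}^2\le\sum_{w,w'}g_{w,w'}^2$, we obtain $\E|g_{S,S'}(y)|\le(\ell+1)\binom\ell D^{-1/2}$. Summing over $j$ gives $O(n^{2-D/2})=O(n^{-2c-1})$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that there is $a_0$ such that, for every $k$, the $k$-cliques of a graph on $N$ vertices can be counted in time $O(N^{a_0})$. Then there is $a$ such that, for every $c$, {\sc Random Satisfaction} can be solved in time $O(n^a)$ with error at most $n^{-c}$ with probability $1-O(1/n)$.
\end{theorem}

\begin{proof}
We may assume that $c$ is a positive integer and, by Lemma~\ref{lem:matrix}, that the input is a uniform matrix with balanced $\ell$. Let $\Phi_0$ be $\Phi$ without the terms described in Lemma~\ref{lem:tail}. By Markov's inequality, $|\Phi-\Phi_0|\le n^{-c}$ with probability $1-O(1/n)$. It remains to compute $\Phi_0(B)$.

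Let $H$ be a remaining set. Call row $j$ \emph{long} if $|H_j|>\ell-D$, and let $H'$ be obtained by complementing $H$ in its long rows. Then $|H'|<RD$, and $B^H$ equals $B^{H'}$ times the signs $\prod_iB_{ji}$ of the long rows. So the remaining sets form boundedly many orbits under the permutations of the rows and of the columns other than the first.

The coefficient is constant on each orbit. We compute it exactly from~\eqref{eq:coef}, by summing over the $\ell+1$ values of $S$. For each value, $M(S)$, the numbers $a_{|H_j|}(S)$ and the conditional mean of the monomial in $x$ are explicit sums of $O(n^2)$ binomial terms. This takes polynomial time with an exponent independent of $c$.

Up to a symmetry factor, the sum of $B^H$ over an orbit is a sum over the injective placements of a fixed pattern of rows and columns. Each placement contributes a product of boundedly many entries and row signs. Fix the values of these factors. Build a graph with one part for each row or column of the pattern, containing its permitted positions. Join positions in different parts when they are distinct and their common entry, if it is one of the factors, has the prescribed value. The placements with these values are the cliques with one vertex in each part. This graph has $O(n)$ vertices, so they can be counted in time $O(n^{a_0})$. There are boundedly many choices of values, and the theorem follows.
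\end{proof}

\section{Conclusions and open problems}

We have placed the estimation of a leader's satisfaction in a uniformly random society, to arbitrary inverse polynomial error, between finding cliques and counting them. Under the clique hypothesis, the difficulty of the measure comes neither from an unusual quota nor from a carefully built graph. For infinitely many sizes, any family of societies that can be handled in polynomial time contains only a vanishing share of all societies.

Three gaps remain. The first is between finding and counting: we do not know whether the estimation problem is as hard as counting cliques. The second concerns the running time. If $k$-{\sc Clique} requires time $N^{\Omega(k)}$, then error $n^{-c}$ requires time $n^{\Omega(c^{1/4})}$, while sampling takes time $O(n^{2c+2})$. It would be interesting to know whether the exponent must be linear in $c$. The third is whether exact computation is \#P-hard on average. Our cubes have $2^t$ corners, so a different reduction seems necessary for that.

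Other models also deserve attention. If a follower yields only to a fixed fraction of its leaders larger than one half, then in a uniformly random society influence acts on an exponentially small share of the initial decisions. Estimation is then easy, but our method says nothing about exact computation. Nor does it cover sparse random societies, or societies with mediators. The reduction uses the model only through Lemma~\ref{lem:response}, so an estimate of the same form would carry it to other measures, such as the Shapley--Shubik index.

\end{document}
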